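# Optimal Reconstruction of Finite Time-vertex Graph Signals under Subset Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset random sampling observes a finite time-vertex graph signal (FTVGS) at random entries of a random submatrix, so whole vertices and time instants produce no data. The existing guarantee completes this submatrix but does not bound the error outside it. This paper gives a convex reconstruction procedure with an error bound for the entire signal on every connected graph. For a rank-$r$, $\{\mu_1,\mu_2\}$-incoherent signal, reconstruction at vertex resolution $k_1$ and time resolution $k_2$ takes $O(k_1)$ vertices, $O(k_2)$ instants and $O(r(\mu_2k_1+\mu_1k_2))$ samples. The sample count has no logarithm and does not depend on the condition number or on the size of the signal or the submatrix. On grids of any fixed dimension, we prove a matching lower bound in all three budgets.

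## I. Introduction

Measurements taken on a network over a finite period form an FTVGS, a matrix $X\in\mathbb R^{N\times T}$ whose rows are vertices and whose columns are instants [3]. Such matrices are often smooth and of low rank, which makes it possible to reconstruct them from a small part of their entries.

When the joint spectral support is known, the sampling positions can be designed from it [4]. For unknown support, Sheng, Shu, Feng and Hu [1], [2] introduced subset random sampling. It selects $m$ rows and $n$ columns at random and observes $s$ random entries of the resulting submatrix. Their main theorem asserts that a smooth, incoherent, rank-$r$ signal can be recovered once

$$s\gtrsim \kappa^4\mu_1\mu_2r^2N\,\frac{m+n}{m}\,\log^2(2\max\{m,n\}),\tag{1}$$

where $\kappa$ is the condition number. The proof completes the submatrix and then appeals to total variation inpainting, without an error bound.

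Some error is unavoidable when $m<N$. Take a signal with no zero row and multiply its rows by independent factors uniform on $[1,1+\epsilon]$. The rank is unchanged, and the smoothness and incoherence constants change arbitrarily little. The factor of an unselected row is never observed, so every method recovers the signal exactly with probability zero. The problem is therefore to find how small the error can be, and how many samples are needed to reach it.

We bound the error on every connected graph (Theorem 1) and determine its optimal order on grids (Theorem 2). The procedure uses smoothness and low rank together and never completes the submatrix exactly. It therefore still works when most selected rows contain no sample.

## II. Related Works

Exact matrix completion (MC) began with Candès and Recht [5]. After the bound of Ding and Chen [6], Hariri [7] and Yan et al. [8] obtained the optimal order $\mu rn\log n$ for $n\times n$ matrices. This already improves (1). If $m\gtrsim\mu_1r\log(2r)$ and $n\gtrsim\mu_2r\log(2r)$, the matrix Chernoff bound shows that, with constant probability, the submatrix keeps its rank and its coherences at most double. By [7], it can then be completed from $O(\mu r\max\{m,n\}\log(m+n))$ expected entries, where $\mu=\max\{\mu_1,\mu_2\}$. We take this as the benchmark. It needs samples in every selected row and column, and it says nothing about the others.

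Several works use side information. Shahid et al. [9] extend a fully observed random submatrix of a matrix that is bandlimited on two graphs. Inductive MC [10], [11] reduces the sample count when subspaces containing the singular vectors are known exactly or approximately. These bounds contain logarithms, and that of [11] also contains $\kappa^2\mu^2r^2$.

The closest model is that of Koltchinskii and Rangel [12], who estimate smooth low-rank kernels from entries drawn from the whole matrix. Their bounds contain a variance term proportional to the squared amplitude of the responses. For bounded rank on a $D$-dimensional grid, this gives root mean square error $s^{-1/(D+2)}$ up to logarithms. For noiseless samples of an incoherent signal, we obtain $s^{-1/D}$.

Our proof borrows several ideas:

- Correcting a residual with fresh samples comes from golfing [13] and multilevel Monte Carlo approximation [14].
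- The mixed factorization norm is studied in [15].
- Grothendieck's inequality is used for MC in [16]. It is combined with a splitting of a random matrix into row and column parts in [17].
- The rejection sampling in Appendix C resembles the rounding in [18].
- The heat kernel estimate in Appendix F is the spectral profile argument of [19].

## III. Model

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ vertices, nonnegative edge weights and Laplacian $L$. Let $T\ge3$, and let $D_2\in\mathbb R^{T\times(T-2)}$ be the second-order difference operator. Signals are real, and $\|\cdot\|$ is the Frobenius or Euclidean norm. We measure smoothness by

$$E_{\mathcal G}(X)=\|L^{1/2}X\|,\qquad E_{\mathcal T}(X)=\|XD_2\|.$$

The columnwise and entrywise smoothness assumption of [1], with constant $C_*$, implies $E_{\mathcal G}^2\le C_*T$ and $E_{\mathcal T}^2\le C_*^2NT$. We need only these two averaged quantities, and the procedure need not know them.

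**Assumption 1.** The signal has rank at most $r$, and its thin SVD $X=U\Sigma V^T$ satisfies

$$\|U\|_{2,\infty}^2\le a_1:=\frac{\mu_1r}{N},\qquad \|V\|_{2,\infty}^2\le a_2:=\frac{\mu_2r}{T},$$

where $\mu_1,\mu_2\ge1$ and $\|\cdot\|_{2,\infty}$ is the largest row norm. We write $\mathcal M$ for the set of such signals.

Sampling is as in [1]. The sets $\mathcal I$ of $m$ vertices and $\mathcal J$ of $n$ instants are independent and uniformly random. The list $\mathcal S$ consists of $s$ independent uniform draws from $\mathcal I\times\mathcal J$.

The graph enters through its heat kernel. For a positive integer $p$, define

$$\tau(p)=\min\Big\{t\ge0:\ \max_i e^{-tL}(i,i)\le \frac{8p}{N}\Big\},\qquad \omega(k)=\sum_{t\ge1}2^{-t}\sqrt{\tau(\lceil k/t^6\rceil)}.$$

Thus $\tau(p)$ is the time that heat needs to spread from any vertex over about $N/p$ vertices. If $\tau(p)\le Ap^{-\gamma}$ for all $p$, then $\omega(k)\le C_\gamma\sqrt{Ak^{-\gamma}}$.

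## IV. Method

The reconstruction works from coarse to fine resolution. Each round estimates the current residual from fresh samples, filters the result, and moves it back to an incoherent low-rank matrix.

Call a symmetric $N\times N$ matrix a *$p$-filter* if its operator norm is at most $1$, its absolute row sums are at most $2$, and its entries are at most $8p/N$ in modulus. Its columns then have squared norm at most $16p/N$. The same definition applies with $T$ in place of $N$.

In the vertex domain we use $H_p=e^{-\tau(p)L}$. In the time domain, for $q\le T$, put $h=\lceil T/q\rceil$ and split the instants into consecutive blocks with lengths between $h$ and $2h-1$. Let $K_q$ be the orthogonal projector onto sequences that are affine on each block.

For the low-rank step, define the norms

$$\|F\|_{\rm mix}=\min_{F=AB^T}\|A\|_{2,\infty}\|B\|,\qquad \|F\|_\diamond=\max\Big\{\frac{\|F\|_{\rm mix}}{\sqrt{a_1}},\frac{\|F^T\|_{\rm mix}}{\sqrt{a_2}}\Big\},$$

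and let $\|\cdot\|_\diamond^*$ be the dual of the second. Both are semidefinite representable. Indeed, $\|F\|_{\rm mix}\le t$ exactly when $F$ is the off-diagonal block of a positive semidefinite matrix whose upper block has diagonal entries at most $t$ and whose lower block has trace at most $t$.

**Procedure 1: Multilevel reconstruction**

*Input:* the samples, $\mathcal I,\mathcal J,a_1,a_2$, and positive integers $k_1\le N$, $k_2\le T$.

1. Set $R=\lfloor\min\{k_1,k_2\}^{1/6}\rfloor$. For $1\le t\le R$, let $m_t,n_t,s_t$ be the integer parts of $m/(2t^2)$, $n/(2t^2)$, $s/(2t^2)$.
2. Draw independent uniform vertex sets of sizes $m_1,\dots,m_R$. Map their union into $\mathcal I$ by a uniformly random injection, and call the images $\mathcal I_t$. Form $\mathcal J_t\subseteq\mathcal J$ in the same way. Give round $t$ its own $s_t$ draws of $\mathcal S$.
3. Start with $\hat X=0$, $P=0$, $Q=0$. For $t=R,R-1,\dots,1$:

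   (a) Put $p_t=\lceil k_1/t^6\rceil$, $q_t=\lceil k_2/t^6\rceil$ and $\bar s_t=s_tm_tn_t/(mn)$. For a draw $(i_l,j_l)$ of this round with observed value $o_l$, let $z_l=(NT/\bar s_t)(o_l-\hat X(i_l,j_l))$ if $(i_l,j_l)\in\mathcal I_t\times\mathcal J_t$, and $z_l=0$ otherwise. Set
   $$Y=H_{p_t}\Big(\hat X+\sum_l z_le_{i_l}e_{j_l}^T\Big)K_{q_t}.$$

   (b) Let $F$ minimize $\|Y-F\|^2+36^{-2}\|(I-P)F(I-Q)\|_\diamond^2$.

   (c) Let $\bar P$ minimize $\operatorname{tr}(F^T(I-\bar P)F)$ subject to $0\preceq\bar P\preceq I$ and $\bar P(i,i)\le a_1$ for all $i$. Replace $P$ by the spectral projector of $\bar P$ for eigenvalues at least $1/2$. Obtain the new $Q$ likewise from $F^T$ and $a_2$. Set $\hat X=PFQ$.

*Output:* $\hat X$.

The procedure solves $3R$ semidefinite programs of polynomial size, which we treat as solved exactly. Its analysis rests on three lemmas, proved in Appendices A–C. The first controls the bias of the filters.

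**Lemma 1.** *The matrix $H_p$ is a $p$-filter and $K_q$ is a $q$-filter. Every $X$ satisfies*

$$\|X-H_pXK_q\|\le\sqrt{\tau(p)}\,E_{\mathcal G}(X)+9(T/q)^2E_{\mathcal T}(X).$$

The second shows that steps (b) and (c) contract the error, whatever the singular values are. Call $(\hat X,P,Q)$ *admissible* if $P,Q$ are orthogonal projectors with diagonal entries at most $2a_1,2a_2$, respectively, and $\hat X=P\hat XQ$.

**Lemma 2.** *Let $(\hat X,P,Q)$ be admissible, let $X_0\in\mathcal M$, and write $Y=X_0+B+W$ in any way. Steps (b) and (c) produce an admissible triple whose signal $\hat X^+$ satisfies*

$$\|\hat X^+-X_0\|\le\tfrac14\|\hat X-X_0\|+6\big(\|B\|+\|PW\|+\|WQ\|\big)+108\|W\|_\diamond^*.$$

The third is the main estimate. It holds for arbitrary positions and coefficients, so the residual need not be spread evenly. This is what removes the logarithm.

**Lemma 3.** *Let $H$ be an $N\times N$ $p$-filter and $K$ a $T\times T$ $q$-filter. For fixed positions $(i_l,j_l)$, fixed reals $z_l$ and independent uniform signs $\epsilon_l$, the matrix $G=\sum_l\epsilon_lz_l(He_{i_l})(Ke_{j_l})^T$ satisfies*

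$$\mathbb E\|G\|_\diamond^*\le140\Big(\sqrt{a_2p/N}+\sqrt{a_1q/T}\Big)\|z\|.$$

These lemmas give the main theorem, which is proved in Appendix D.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d=\min\{r(\mu_2k_1+\mu_1k_2),\ k_1k_2\}$, and suppose that*

$$m\ge Ck_1,\qquad n\ge Ck_2,\qquad s\ge Cd.\tag{2}$$

*Then, on every connected graph and for every $X\in\mathcal M$, Procedure 1 gives*

$$\mathbb E\|\hat X-X\|\le C\Big[\omega(k_1)E_{\mathcal G}(X)+(T/k_2)^2E_{\mathcal T}(X)\Big]+2^{-R}\|X\|.\tag{3}$$

*If $X$ is arbitrary and the samples carry independent centered noise of variance at most $\sigma^2$, the bound holds after adding*

$$C\Big[\inf_{X_0\in\mathcal M}\|X-X_0\|+\sigma\sqrt{NTd/s}\Big].$$

Taking $k_1=\lfloor m/C\rfloor$ and $k_2=\lfloor n/C\rfloor$ shows that $O(r(\mu_2m+\mu_1n))$ samples use the selected rows and columns at full resolution. This saves a logarithm over the benchmark. If a coarser resolution is enough, the sample count does not grow with $m$ or $n$ at all. Table I summarizes the comparison.

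**Table I. Guarantees for subset random sampling.**

| Method | Order of samples | Conclusion proved |
|---|---|---|
| [1], [2] | $\kappa^4\mu_1\mu_2r^2N\frac{m+n}{m}\log^2(m+n)$ | submatrix, exactly |
| Optimal MC [7] on the submatrix | $\mu r\max\{m,n\}\log(m+n)$ | submatrix, exactly |
| Theorem 1 | $r(\mu_2k_1+\mu_1k_2)$, for any $k_1\le m/C$, $k_2\le n/C$ | entire signal, with error (3) |

A high-probability version follows by repetition. Run $b=\lceil8\log(1/\delta)\rceil$ copies, using the fractions $1/(2bt^2)$ in step 1 and drawing the sets of all copies together in step 2. The proof in Appendix D shows that the copies are independent, and that each satisfies (3) if $m\ge Cbk_1$, $n\ge Cbk_2$ and $s\ge Cb^3d$. By the inequalities of Markov and Hoeffding, a strict majority lie within four times the bound with probability at least $1-\delta$. On that event, the copy with the smallest ball around it containing a strict majority lies within twelve times the bound.

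## V. Optimality

Let $\mathcal G$ be the unweighted grid $\{1,\dots,\ell\}^D$, so that $N=\ell^D$. Take $\mu_1=\mu_2=\mu$ and define

$$\mathcal C=\Big\{X\in\mathcal M:\ \max\{\|X\|,\ \ell E_{\mathcal G}(X),\ T^2E_{\mathcal T}(X)\}\le\sqrt{NT}\Big\}.$$

This is the scaling of a function on the unit cube with one bounded derivative in space and two in time, in the mean square sense.

**Theorem 2.** *There are $c_0,\mu_0>0$, depending only on $D$, such that the following holds. Let $\mu_0\le\mu\le\min\{N,T\}/r$, $m\le c_0N$, $n\le c_0T$ and $s\ge1$. Put $\nu=\min\{\mu r,\ s^{1/(2D+1)}\}$. For noiseless subset random sampling,*

$$\inf_{\hat X}\ \sup_{X\in\mathcal C}\ \frac{\mathbb E\|\hat X-X\|}{\sqrt{NT}}\ \asymp\ m^{-1/D}+n^{-2}+\Big(\frac{\nu}{s}\Big)^{1/D},\tag{4}$$

*with constants depending only on $D$. The infimum is over all estimators. Procedure 1 attains (4), except when (4) is of constant order, in which case $\hat X=0$ does.*

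The proof is in Appendix E. In this range, error of order $\epsilon$ is attainable exactly when

$$m\gtrsim\epsilon^{-D},\qquad n\gtrsim\epsilon^{-1/2},\qquad s\gtrsim\epsilon^{-D}\min\{\mu r,\epsilon^{-1/2}\}.$$

The lower bounds in $m$ and $n$ hold even when the whole submatrix is observed. Hence, beyond $O(\mu r(m+n))$ samples, further sampling inside the submatrix improves the worst-case error only by a constant factor.

On general graphs, the dependence on $\tau$ is necessary up to a logarithm. The proof is in Appendix F.

**Proposition 1.** *Let $\mathcal G$ be connected and let $k=\min\{m,s\}\le N/2$. For every estimator there is a rank-one signal, constant in time, with $\mu_1\le2$, $\mu_2=1$ and $E_{\mathcal G}(X)=1$, such that*

$$\mathbb E\|\hat X-X\|\ge\tfrac16\sqrt{\tau(k)/\log N}.$$

## VI. Conclusions

We bounded the reconstruction error of the entire FTVGS under subset random sampling, with a sample count that is linear in $\mu r$ and free of logarithms and condition numbers. The bound is minimax optimal on grids in all three budgets. On general graphs, a gap remains between $\omega(k)$ and $\sqrt{\tau(k)/\log N}$. The results are theoretical, and the absolute constants are large and have not been optimized.

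## Appendix A: Proof of Lemma 1

The matrix $H_p$ is positive semidefinite, has nonnegative entries, and has row sums $1$. Its entries are bounded by its largest diagonal entry, so it is a $p$-filter. Since $(1-e^{-x})^2\le x$ for $x\ge0$, we have $\|(I-H_p)X\|\le\sqrt{\tau(p)}E_{\mathcal G}(X)$.

On a time block of length $b$, the diagonal entries of $K_q$ are at most

$$\frac1b+\frac{3(b-1)}{b(b+1)}\le\frac4b\le\frac{4q}{T}.$$

As $K_q$ is a projector, this bounds all its entries. It also bounds the absolute row sums by $\sqrt b\sqrt{4/b}=2$.

Let $x$ be a sequence on the block, with vector of second differences $y$. Subtract the affine sequence that agrees with $x$ at the first two points. The remainder at position $u$ is $\sum_{v\le u-2}(u-1-v)y_v$, so the remainder has norm at most $b^2\|y\|$. Since $b\le3T/q$, we obtain $\|X(I-K_q)\|\le9(T/q)^2E_{\mathcal T}(X)$. The lemma follows from

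$$X-H_pXK_q=(I-H_p)X+H_pX(I-K_q).\qquad\square$$

## Appendix B: Proof of Lemma 2

Define the seminorm $\rho(F)=\|(I-P)F(I-Q)\|_\diamond$. With $X_0=U\Sigma V^T$, write

$$(I-P)X_0(I-Q)=\big[(I-P)U\big]\big[\Sigma V^T(I-Q)\big].$$

The rows of the first factor have norm at most $\sqrt{a_1}+\sqrt{2a_1}\le3\sqrt{a_1}$. Since $\hat X(I-Q)=0$, the second factor has norm

$$\|X_0(I-Q)\|=\|(X_0-\hat X)(I-Q)\|\le\|X_0-\hat X\|.$$

The same argument applies to the transpose. Therefore

$$\rho(X_0)\le3\|X_0-\hat X\|.\tag{5}$$

Put $\Delta=F-X_0$, $\theta=1/36$, $u=\|B\|+\|PW\|+\|WQ\|$ and $v=\|W\|_\diamond^*$. Compare the objective in step (b) at $F$ and at $X_0$, and split $\Delta=P\Delta+(I-P)\Delta Q+(I-P)\Delta(I-Q)$. This gives

$$\begin{aligned}\|\Delta\|^2+\theta^2\rho(F)^2&\le\theta^2\rho(X_0)^2+2\langle B+W,\Delta\rangle\\&\le\theta^2\rho(X_0)^2+2u\|\Delta\|+2v\big(\rho(F)+\rho(X_0)\big).\end{aligned}$$

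Using $2v\rho(F)\le\theta^2\rho(F)^2+v^2/\theta^2$, we get $\|\Delta\|^2\le2u\|\Delta\|+(\theta\rho(X_0)+v/\theta)^2$. By (5),

$$\|\Delta\|\le2u+\tfrac1{12}\|X_0-\hat X\|+36v.\tag{6}$$

Let $P^+,Q^+$ be the new projectors. By their definition, $P^+\preceq2\bar P$ and $I-P^+\preceq2(I-\bar P)$, and likewise for $Q^+$. The first inequality shows that the new triple is admissible. Since $UU^T$ is feasible in step (c), the second gives

$$\|(I-P^+)F\|^2\le2\|(I-UU^T)F\|^2\le2\|\Delta\|^2.$$

Similarly, $\|F(I-Q^+)\|^2\le2\|\Delta\|^2$. Thus

$$\|F-P^+FQ^+\|^2=\|(I-P^+)F\|^2+\|P^+F(I-Q^+)\|^2\le4\|\Delta\|^2.$$

Hence $\|\hat X^+-X_0\|\le3\|\Delta\|$, and (6) completes the proof. $\square$

## Appendix C: Proof of Lemma 3

We use two known inequalities. The first is the little Grothendieck inequality [20]. For every matrix $M$ and every matrix $A$ whose rows have norm at most $1$,

$$\|MA\|\le\sqrt{\pi/2}\,\Phi(M),\qquad \Phi(M):=\max_{v\in\{\pm1\}^T}\|Mv\|.\tag{7}$$

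The second follows from symmetrization and contraction [21, Ch. 4 and 6]. For independent symmetric integrable random vectors $y_u$,

$$\mathbb E\sup_{\|x\|\le1}\sum_u|\langle y_u,x\rangle|\le\sup_{\|x\|\le1}\sum_u\mathbb E|\langle y_u,x\rangle|+2\,\mathbb E\Big\|\sum_uy_u\Big\|.\tag{8}$$

*Splitting.* Write $h_l=He_{i_l}$ and $f_l=Ke_{j_l}$. Define the row and column loads

$$\beta_i=\frac Np\sum_lz_l^2|h_l(i)|,\qquad \alpha_j=\frac Tq\sum_lz_l^2|f_l(j)|.$$

Let $G'$ keep the entries of $G$ with $\beta_i\le\alpha_j$, and let $G''=G-G'$. If $\|F\|_\diamond\le1$, then $F=BA^T$ with $\|B\|\le1$ and $\|A\|_{2,\infty}\le\sqrt{a_2}$. So $\langle G',F\rangle\le\|G'A\|$, and (7) gives

$$\|G'\|_\diamond^*\le\sqrt{\pi a_2/2}\,\Phi(G').\tag{9}$$

Let $h_l^j$ be $h_l$ restricted to $\{i:\beta_i\le\alpha_j\}$. Column $j$ of $G'$ is then $\sum_l\epsilon_lz_lf_l(j)h_l^j$.

*Reduction to $q$ independent vectors.* Independently of the signs, draw $\zeta_1,\dots,\zeta_q$ independently and uniformly from $\{1,\dots,T\}$. Each index $l$ scans them in order. It accepts $\zeta_u$ with probability $T|f_l(\zeta_u)|/(8q)\le1$ and stops at its first acceptance. Let $\mathcal L_u$ be the set of indices that stop at step $u$. These sets are disjoint.

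A single trial succeeds with probability $\pi_l=\|f_l\|_1/(8q)\le1/(4q)$. Hence $l$ stops at the value $j$ with probability $|f_l(j)|/w_l$, where

$$w_l=\frac{8q}{\sum_{u=0}^{q-1}(1-\pi_l)^u}\le\frac{8q}{3q/4}<11.$$

Define

$$y_u=\sum_{l\in\mathcal L_u}\epsilon_lw_lz_l\operatorname{sgn}(f_l(\zeta_u))\,h_l^{\zeta_u}.$$

The average of $\sum_uy_ue_{\zeta_u}^T$ over the auxiliary randomness is exactly $G'$. Since $\Phi$ is a norm, Jensen's inequality gives

$$\mathbb E\Phi(G')\le\mathbb E\sup_{\|x\|\le1}\sum_u|\langle y_u,x\rangle|.$$

*Estimation.* Fix the auxiliary randomness. The $y_u$ are now independent and symmetric, so (8) applies. Since $\|h_l\|^2\le16p/N$, the last term of (8) is at most $88\sqrt{p/N}\|z\|$.

For the first term, Cauchy–Schwarz and $\|h_l\|_1\le2$ give

$$\begin{aligned}\mathbb E\langle y_u,x\rangle^2&\le242\sum_{l\in\mathcal L_u}z_l^2\sum_{i:\,\beta_i\le\alpha_{\zeta_u}}|h_l(i)|x_i^2\\&\le242\,\alpha_{\zeta_u}\sum_{l\in\mathcal L_u}\ \sum_{i:\,\beta_i>0}\frac{z_l^2|h_l(i)|x_i^2}{\beta_i}.\end{aligned}$$

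Indices with $\beta_i=0$ contribute nothing. By the definition of $\beta_i$, the last double sums add up over $u$ to at most $(p/N)\|x\|^2$. A second use of Cauchy–Schwarz bounds the first term of (8) by

$$\Big(242\,\frac pN\sum_u\alpha_{\zeta_u}\Big)^{1/2}.$$

Finally, $\mathbb E\sum_u\alpha_{\zeta_u}=(q/T)\sum_j\alpha_j\le2\|z\|^2$. Therefore

$$\mathbb E\Phi(G')\le(22+88)\sqrt{p/N}\,\|z\|.$$

With (9), this gives $\mathbb E\|G'\|_\diamond^*\le140\sqrt{a_2p/N}\|z\|$. The transposed argument gives $\mathbb E\|G''\|_\diamond^*\le140\sqrt{a_1q/T}\|z\|$. $\square$

## Appendix D: Proof of Theorem 1

We prove the general statement. Fix $X_0\in\mathcal M$ and put $\varepsilon=\|X-X_0\|$. Below, $C_1$ denotes absolute constants that do not depend on $C$.

*Independence of the rounds.* Since $\sum_t1/(2t^2)<1$, step 2 is well defined. A uniformly random injection into the uniformly random set $\mathcal I$ is a uniformly random injection into the vertex set. So the $\mathcal I_t$ are independent uniform sets. The same holds for the $\mathcal J_t$, independently.

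Given all these sets and $\mathcal I,\mathcal J$, the draws are independent. A draw of round $t$ equals each element of $\mathcal I_t\times\mathcal J_t$ with probability $1/(mn)$, and is otherwise ignored. This law depends only on $(\mathcal I_t,\mathcal J_t)$. The data used in different rounds are therefore independent.

*Budgets.* We have $t^6\le\min\{k_1,k_2\}\le d$. By (2), each rounding in steps 1 and 3(a) changes its argument by a factor of at most $2$. Thus $\bar s_t\ge s/(64t^6)$, and

$$\frac{p_t}{m_t}\le\frac{8k_1}{m},\qquad \frac{q_t}{n_t}\le\frac{8k_2}{n},\qquad \frac{\min\{r(\mu_2p_t+\mu_1q_t),\,p_tq_t\}}{\bar s_t}\le\frac{256d}{s}.\tag{10}$$

*One round.* Condition on the earlier rounds and put $Z=X-\hat X$. Abbreviate $H=H_{p_t}$, $K=K_{q_t}$, $p=p_t$ and $q=q_t$. Let

$$\Lambda_1=\frac N{m_t}\operatorname{diag}(\mathbf 1_{\mathcal I_t}),\qquad \Lambda_2=\frac T{n_t}\operatorname{diag}(\mathbf 1_{\mathcal J_t}).$$

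Given $\mathcal I_t$ and $\mathcal J_t$, the matrix $\sum_lz_le_{i_l}e_{j_l}^T$ has mean $\Lambda_1Z\Lambda_2$. Hence $Y=HXK+B_1+W_1$, where

$$B_1=H(\Lambda_1Z\Lambda_2-Z)K,\qquad W_1=H\Big(\sum_lz_le_{i_l}e_{j_l}^T-\Lambda_1Z\Lambda_2\Big)K.$$

Sampling without replacement has no larger variance than sampling with replacement. So for every fixed vector $x$,

$$\mathbb E\|H(\Lambda_1-I)x\|^2\le\frac N{m_t}\sum_ix_i^2\|He_i\|^2\le\frac{16p}{m_t}\|x\|^2.$$

The same estimate holds in time. Write $B_1=H(\Lambda_1-I)Z\Lambda_2K+HZ(\Lambda_2-I)K$. The independence of $\Lambda_1$ and $\Lambda_2$ gives

$$\mathbb E\|B_1\|\le\Big[4\sqrt{p/m_t}\big(1+4\sqrt{q/n_t}\big)+4\sqrt{q/n_t}\Big]\|Z\|.\tag{11}$$

Given the two sets, $W_1$ is a sum of independent centered matrices. By symmetrization, the expectation of any seminorm of $W_1$ is at most twice that of the matrix $G$ in Lemma 3. Each draw is retained with probability $\bar s_t/s_t$ and is then marginally uniform over all entries. Therefore

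$$\mathbb E\|z\|^2\le\frac{NT}{\bar s_t}\big(\|Z\|^2+NT\sigma^2\big).\tag{12}$$

Admissibility gives $\|PHe_i\|\le\sum_{i'}|H(i',i)|\,\|Pe_{i'}\|\le2\sqrt{2a_1}$, and similarly $\|QKe_j\|\le2\sqrt{2a_2}$. Taking second moments over the signs yields

$$\mathbb E_\epsilon\|PG\|\le12\sqrt{\frac{a_1q}{T}}\|z\|,\quad \mathbb E_\epsilon\|GQ\|\le12\sqrt{\frac{a_2p}{N}}\|z\|,\quad \mathbb E_\epsilon\|G\|\le16\sqrt{\frac{pq}{NT}}\|z\|.\tag{13}$$

Now apply Lemma 2 with $B+W=(HXK-X)+(X-X_0)+B_1+W_1$. If $d=r(\mu_2k_1+\mu_1k_2)$, take $W=W_1$ and use Lemma 3 with the first two bounds of (13). Otherwise take $W=0$ and use the third. In both cases, (10)–(12) give

$$\mathbb E\|\hat X^+-X_0\|\le\tfrac14\|\hat X-X_0\|+6b_t+6\varepsilon+\eta\|Z\|+C_1\sigma\sqrt{NTd/s},$$

where $b_t=\|X-H_{p_t}XK_{q_t}\|$ and

$$\eta=C_1\Big(\sqrt{k_1/m}+\sqrt{k_2/n}+\sqrt{d/s}\Big).$$

For $C$ large enough, (2) gives $\eta\le1/4$. Since $\|Z\|\le\|\hat X-X_0\|+\varepsilon$, we obtain

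$$\mathbb E\|\hat X^+-X_0\|\le\tfrac12\|\hat X-X_0\|+6b_t+7\varepsilon+C_1\sigma\sqrt{NTd/s}.$$

*Iteration.* The initial triple is admissible and has error $\|X_0\|\le\|X\|+\varepsilon$. Running through $t=R,\dots,1$ gives

$$\mathbb E\|\hat X-X\|\le2^{-R}\|X\|+12\sum_{t\le R}2^{-t}b_t+16\varepsilon+2C_1\sigma\sqrt{NTd/s}.$$

By Lemma 1,

$$b_t\le\sqrt{\tau(p_t)}\,E_{\mathcal G}(X)+9t^{12}(T/k_2)^2E_{\mathcal T}(X).$$

The series $\sum_t2^{-t}t^{12}$ converges. Taking the infimum over $X_0$ completes the proof. $\square$

## Appendix E: Proof of Theorem 2

Here $c,C'>0$ denote constants depending only on $D$, and $C$ is the constant of Theorem 1.

*Upper bound.* The path on $\ell$ vertices has eigenvalues $4\sin^2(\pi u/(2\ell))\ge4u^2/\ell^2$ for $0\le u<\ell$. The squared entries of its normalized eigenvectors are at most $2/\ell$. Its heat kernel therefore has diagonal entries at most

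$$\frac1\ell+\frac2\ell\sum_{u\ge1}e^{-4tu^2/\ell^2}\le\frac1\ell+t^{-1/2}.$$

The heat kernel of the grid is the $D$-fold tensor power of this kernel. At $t=D^2\ell^2p^{-2/D}$, its diagonal entries are at most $(p/N)(1+1/D)^D\le8p/N$. Thus $\omega(k)\le C'\ell k^{-1/D}$. Also $2^{-R}\le C'\min\{k_1,k_2\}^{-2}$. So (3) bounds the normalized error by $C'(k_1^{-1/D}+k_2^{-2})$.

Choose $k_1=\lfloor\min\{m,s/\nu\}/(2C)\rfloor$, and

$$k_2=\begin{cases}\lfloor\min\{n,s/\nu\}/(2C)\rfloor&\text{if }\nu=\mu r,\\ \lfloor\min\{n,\nu\}/(2C)\rfloor&\text{otherwise.}\end{cases}$$

Then (2) holds. In the first case $(\nu/s)^2\le(\nu/s)^{1/D}$, and in the second $\nu^{-2}=(\nu/s)^{1/D}$. This gives the upper bound in (4). If $k_1$ or $k_2$ is zero, the right side of (4) is at least a constant, and $\hat X=0$ suffices.

*A testing bound.* We use a form of Assouad's argument [22]. Let $X_\epsilon=X_*+\sum_{v=1}^M\epsilon_vA_v$ for $\epsilon\in\{\pm1\}^M$. Suppose the $A_v$ have disjoint supports, each of which $\mathcal S$ misses with probability at least $1/2$. Then every estimator satisfies

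$$\max_\epsilon\mathbb E\|\hat X-X_\epsilon\|\ge\tfrac14\sqrt M\min_v\|A_v\|.\tag{14}$$

To see this, take the signs uniformly at random and guess $\epsilon_v$ by the sign of $\langle\hat X-X_*,A_v\rangle$. Each guess is wrong with probability at least $1/4$. A wrong guess forces squared error at least $\|A_v\|^2$ on the support of $A_v$. If $f\in[0,1]$ is the fraction of wrong guesses, the error is at least $\sqrt{fM}\min_v\|A_v\|$. Now use $\sqrt f\ge f$.

*Bump functions.* For $g\le\ell$, place $g$ disjoint intervals of length $h=\lfloor\ell/g\rfloor$ on each grid axis. On each interval put the sequence $\sin^4(\pi u/(h+1))$, $1\le u\le h$. Products over the axes give $k=g^D$ vectors $\phi_a$. The same construction on the time axis gives $q\le T$ vectors $\psi_b$.

These vectors take values in $[0,1]$. The $\phi_a$ have disjoint supports of size at most $N/k$, and $\|\phi_a\|^2\ge cN/k$. The $\psi_b$ have disjoint supports of size at most $T/q$, and $\|\psi_b\|^2\ge cT/q$. Since $\sin^4$ on $[0,\pi]$, extended by zero, is twice continuously differentiable, combinations with coefficients of modulus at most $\sqrt2$ satisfy two bounds:

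- A combination of the $\phi_a$ has edge differences at most $C'g/\ell$.
- A combination of $r'$ of the $\psi_b$ has second differences at most $C'(q/T)^2$, of which at most $3r'T/q$ are nonzero.

We choose $\mu_0$ large and then $c_0$ small.

*The terms in $m$ and $n$.* Take $g=\lceil(2m)^{1/D}\rceil$, $X_*=0$ and $A_a=(c/g)\phi_a\mathbf 1^T$. Every $X_\epsilon$ has rank one and coherence at most $C'$, and it lies in $\mathcal C$ for small $c$. The set $\mathcal I$ meets the support of $\phi_a$ with probability at most $m/k\le1/2$. So (14) gives normalized error at least $cm^{-1/D}$. In the same way, $q=2n$ and $A_b=cq^{-2}\mathbf 1\psi_b^T$ give $cn^{-2}$.

*The term in $s$.* We may assume $s/\nu\le m$, since otherwise the term in $m$ dominates. Set

$$q=\max\{1,\lfloor\nu/\mu_0\rfloor\},\qquad r'=\min\{r,q\},$$

and let $g$ be the least even integer with $k=g^D\ge2s/q$. Then $\nu/(2\mu_0)\le q\le\nu\le T$ and $g\le3(2s/q)^{1/D}\le\ell$. Since $q^{2D+1}\le s$, we also have $g\ge q^2$ and $k/2\ge r'$.

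Let $\Gamma\in\mathbb R^{k\times r'}$ have arbitrary signs in its first $k/2$ rows. Its other rows form a fixed matrix $O$ with $O^TO=(k/2)I$ and entries of modulus at most $\sqrt2$. Columns of the discrete cosine transform provide such a matrix. Put

$$X=\delta\sum_{a\le k}\sum_{b\le r'}\Gamma_{ab}\,\phi_a\psi_b^T,\qquad \delta=\frac cg\sqrt{\frac q{r'}}.$$

The row space is spanned by $\psi_1,\dots,\psi_{r'}$, so $\|V\|_{2,\infty}^2\le C'q/T\le\mu r/T$. The column space is that of $[\phi_1\cdots\phi_k]\Gamma$. This matrix has Gram matrix at least $cN\,I$ and squared row norms at most $2r'$. Hence $\|U\|_{2,\infty}^2\le C'r'/N\le\mu r/N$.

The bounds on the bump functions give

$$\max\{\|X\|,\ \ell E_{\mathcal G},\ T^2E_{\mathcal T}\}\le C'\delta\sqrt{\frac{NTr'}{q}}\,\max\{1,g,q^2\}\le\sqrt{NT}$$

when the constant in $\delta$ is small. So $X\in\mathcal C$ for every choice of signs.

Each draw is marginally uniform over all $NT$ entries. It follows that $\mathcal S$ meets the support of $\phi_a\psi_b^T$ with probability at most $s/(kq)\le1/2$. Applying (14) to the $kr'/2$ free signs gives normalized error at least $c/g\ge c(\nu/s)^{1/D}$, after adjusting $c$. The largest of the three lower bounds is at least a third of their sum. $\square$

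## Appendix F: Proof of Proposition 1

Let $\lambda$ be the minimum of $f^TLf/\|f\|^2$ over nonzero vectors supported on at most $N/(2k)$ vertices. It is positive because $\mathcal G$ is connected.

Fix a vertex $i$. Put $f=e^{-tL/2}e_i$ and $u(t)=\|f\|^2=e^{-tL}(i,i)$. Then $f\ge0$, $\|f\|_1=1$ and $u'=-f^TLf$. While $u\ge8k/N$, the vector $\tilde f=(f-u/4)_+$ is supported on at most $4/u\le N/(2k)$ vertices, and

$$\|\tilde f\|^2\ge u-\tfrac u2\|f\|_1=\tfrac u2.$$

Truncation does not increase edge differences, so $-u'\ge\tilde f^TL\tilde f\ge\lambda u/2$. Since $u(0)=1$ and $u$ is nonincreasing, $\tau(k)\le2\log N/\lambda$.

Let $f_*$ attain $\lambda$, scaled so that $Tf_*^TLf_*=1$. For large $A$, the two signals $(A\mathbf 1\pm f_*)\mathbf 1^T$ have the stated properties. The samples meet the support of $f_*$ with probability at most $\min\{m,s\}/(2k)=1/2$. By (14) with $M=1$, one of the two signals has expected error at least

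$$\tfrac14\lambda^{-1/2}\ge\tfrac16\sqrt{\tau(k)/\log N}.\qquad\square$$
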